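\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\Cover}{\textsc{Cover}}
\newcommand{\KO}{\textsc{Knockout}}

\title{Preference-based Reinforcement Learning\\
with Sample Complexity Linear in the Number of States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Preference-based Reinforcement Learning (PbRL), an agent learns from
comparisons between trajectories and never sees a reward. Xu et al.\ (2020)
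proved finite-time guarantees when the better of two policies wins by a margin
at least proportional to their value gap. Without a simulator, their step
complexity is quadratic in the number of states $S$ and has an additive term
of order $S^4$. We find an $\eps$-optimal policy with $O(H^2SA/\eps^2)$
comparisons and $\tilde O(H^3SA/\eps^2)$ steps, where $H$ is the horizon and
$A$ the number of actions. We need neither a simulator nor stochastic
transitivity. For $S\ge H^2$, both rates are optimal among learners that, like
theirs, keep only the outcome of each comparison. If the margin condition
holds for randomized policies, a second algorithm that inspects the compared
trajectories needs only $\tilde O(HSA/\eps^2)$ comparisons. This rate is
optimal among all learners.
\end{abstract}

\section{Introduction}

A person who cannot assign a number to the behavior of an agent can often say
which of two behaviors is better. Preference-based Reinforcement Learning
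(PbRL) learns a policy from such judgments. It consumes two resources, steps in
the environment and comparisons by a labeler, and one would like to use little
of both.

Xu, Wang, Yang, Singh and Dubrawski \cite{xu} gave the first finite-time
analysis of tabular PbRL. Their model has no link function. It only requires
that a policy whose value is higher by $x$ win a comparison with probability at
least $1/2+C_0x$. With a simulator, their algorithm PPS has complexity linear
in $S$. Their main results concern PEPS, which works without a simulator and
comes in two versions. The first matches the comparison count of PPS, but its
step count scales as $S^2/\eps^3$. The second uses order $S^2/\eps^2$ of both
resources. Both versions pay an additional $H^3S^4A/\eps$ steps, and the
explicit rates assume strong stochastic transitivity. This leaves the following
question.
\begin{center}
\textbf{Can PbRL attain the simulator rates without a simulator, and are these
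rates optimal?}
\end{center}

The usual optimistic algorithms do not apply. In this model a comparison
indicates the sign of a value difference but may exaggerate its size, so there
is no value estimate to which an exploration bonus could be added.

\textbf{Our Contributions.} Table~\ref{tab} summarizes the results.
\begin{itemize}
\item We attain the simulator rates for steps and comparisons simultaneously,
without a simulator and under the margin condition alone
(Theorem~\ref{thm:kps}). Every term of the bound is linear in $S$, up to
logarithms. The main tool is an exploration routine that returns one Markov
policy covering the whole MDP (Proposition~\ref{prop:cover}).
\item If the margin condition holds for randomized policies, we save another
factor of $H$ in comparisons and in the leading term of the steps
(Theorem~\ref{thm:aep}). This case includes the linear link model of
\cite{novoseller}, for which we improve even on the simulator bound of
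\cite{xu}.
\item We prove lower bounds (Theorem~\ref{thm:lower}). For $S\ge H^2$, the
first algorithm is optimal among \emph{outcome-only} learners, a class that
contains PPS and PEPS. The comparison count of the second is optimal among all
learners, up to a logarithm. For unrestricted learners under the original
condition, a gap of a factor $H$ in comparisons remains.
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Result & Conditions & Steps & Comparisons\\
\midrule
PPS \cite[Cor.~4]{xu} & A1, SST, simulator & $H^3SA/\eps^2$ & $H^2SA/\eps^2$\\
PEPS \cite[Cor.~6]{xu} & A1, SST & $H^3S^2A/\eps^3+H^3S^4A/\eps$ & $H^2SA/\eps^2$\\
PEPS \cite[Cor.~8]{xu} & A1, SST, STI & $H^2S^2A/\eps^2+H^3S^4A/\eps$ & $HS^2A/\eps^2$\\
\midrule
Theorem~\ref{thm:kps} & A1 & $H^3SA/\eps^2$ & $H^2SA/\eps^2$\\
Lower bound & outcome-only, $S\ge H^2$ & $H^3SA/\eps^2$ & $H^2SA/\eps^2$\\
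\midrule
Theorem~\ref{thm:aep} & A2 & $H^2SA/\eps^2+H^3SA/\eps$ & $HSA/\eps^2$\\
Lower bound & any learner & $H^2SA/\eps^2$ (if single-use) & $HSA/\eps^2$\\
\bottomrule
\end{tabular}
\caption{Rates for constant $C_0$, without logarithms. A1 and A2 are
Assumptions~\ref{as:det} and~\ref{as:rand}. SST is strong stochastic
transitivity and STI is the stochastic triangle inequality. The learner classes
are in Definition~\ref{def:learners}.}
\label{tab}
\end{table}

\textbf{Related Work.} To our knowledge, the bounds of \cite{xu} have remained
the best worst-case guarantees under their assumption. The closest later work
is by Zhang, Wei and Ying \cite{bsad}. They also combine count-based Q-learning
with backward dueling, but use batched comparisons, and their bound depends on
the smallest preference gap and reaching probability. Much other work assumes a
known link function, as in \cite{dueling,zhan} and the utility-based results of
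\cite{wang}.

More is known when the numerical return of each trajectory is observed.
Lancewicki and Mansour \cite{lm} determine the optimal regret for known
transitions, which corresponds to $HSA/\eps^2$ episodes in our normalization.
Zhang et al.\ \cite{zhangtraj} obtain asymptotically near-optimal regret for
unknown transitions. Ren and Xie \cite{ren} treat offline data with returns or
Bradley--Terry preferences. Our exploration routine belongs to the literature
on reward-free exploration and coverage
\cite{jinfree,ucbzero,active,amortila,liagnostic}. For known rewards, Chen and
Zhang \cite{chen} recently removed the burn-in cost of learning several tasks
at once. We credit specific techniques where we use them.

\section{Problem Setup}

\textbf{MDP Formulation.} We use the model of \cite{xu}. The state space is a
disjoint union of known layers $\cS_1=\{s_0\},\cS_2,\dots,\cS_H$, with $S\ge H$
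states \emph{in total}. The action set $\cA$ has size $A\ge2$. An unknown
kernel $p$ leads from each layer to the next, and from $\cS_H$ to a terminal
state at which every function of the state is defined to be zero. Write
$Pf(s,a)=\sum_{s'}p(s'|s,a)f(s')$. The rewards $r(s,a)\ge0$ are hidden, and
$r(\tau)$ is their sum along a trajectory $\tau$.

Policies are Markov. A policy $\pi$ has value $v^\pi$ and action value
$Q^\pi=r+Pv^\pi$. Let $\pi^*$ be a deterministic policy that is optimal at every
state. We assume that $v^*=v^{\pi^*}\le1$ everywhere. The probability that
$\pi$ visits $(s,a)$ from $s_0$ is $d^\pi(s,a)$. For visitation probabilities
and counts, omitting the action means summing over it, as in
$d^\pi(s)=\sum_ad^\pi(s,a)$.

\textbf{Preferences on Trajectories.} The learner may submit two trajectories
that run from a common layer to the end. It receives an independent answer with
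$\Pr[\tau\succ\tau']=1/2+\phi(\tau,\tau')$, where
$\phi(\tau,\tau')=-\phi(\tau',\tau)$. Let $\phi_s(\pi,\pi')$ be the mean of
$\phi(\tau,\tau')$ over independent rollouts of $\pi$ and $\pi'$ from $s$.

\textbf{PAC learning and sample complexity.} Fix $\eps,\delta\in(0,1/2]$. A
learner is $(\eps,\delta)$-PAC if, with probability at least $1-\delta$, its
output $\hat\pi$ satisfies $v^*(s_0)-v^{\hat\pi}(s_0)\le\eps$. We count its
worst-case numbers of steps and comparisons. Our algorithms start every episode
at $s_0$. The lower bounds distinguish the following classes.

\begin{definition}\label{def:learners}
A learner is \emph{single-use} if it submits only trajectories that it has
executed, and submits no executed step twice. It is \emph{outcome-only} if, in
addition, each comparison is between fresh independent rollouts of two chosen
policies from a chosen state, and its decisions depend on these rollouts only
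through the answer.
\end{definition}

\subsection{Preference Probabilities}

Let $C_0\in(0,1]$ be known, and put $\iota=\log\frac{SAH}{C_0\eps\delta}$. The
first assumption is Assumption~1 of \cite{xu}.

\begin{assumption}\label{as:det}
For all states $s$ and deterministic policies $\pi,\pi'$ with
$v^\pi(s)>v^{\pi'}(s)$,
\begin{equation}\label{eq:margin}
\phi_s(\pi,\pi')\ge C_0\big(v^\pi(s)-v^{\pi'}(s)\big).
\end{equation}
\end{assumption}

\begin{assumption}\label{as:rand}
Inequality \eqref{eq:margin} holds at $s=s_0$ for all randomized policies
$\pi,\pi'$ with $v^\pi(s_0)>v^{\pi'}(s_0)$.
\end{assumption}

The linear link $\phi(\tau,\tau')=C_0(r(\tau)-r(\tau'))$ satisfies both. We
record one consequence of each assumption. All proofs are in
Appendix~\ref{app:proofs}.

A margin condition is enough to run a knockout tournament, a classical method
\cite{feige,falahatgar}, without SST or STI. Given $k$ items and an integer
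$m\ge1$, $\KO(m)$ pads the list with copies to length $2^{\lceil\log_2k\rceil}$
and plays a single-elimination bracket. A match in round $j$ consists of $j^4m$
duels and is decided by majority, with ties broken arbitrarily. Write
$\|X\|_t=(\E|X|^t)^{1/t}$.

\begin{lemma}\label{lem:ko}
Suppose the items have utilities $u_i$, the duels are independent, and $i$ beats
$i'$ with probability at least $1/2+C_0(u_i-u_{i'})$ whenever $u_i>u_{i'}$. Then
$\KO(m)$ uses at most $300km$ duels, and its winner $\hat\imath$ satisfies
$\|\max_iu_i-u_{\hat\imath}\|_t\le C_0^{-1}\sqrt{t/m}$ for all $t\ge2$.
\end{lemma}

Assumption~\ref{as:rand} is only an inequality, but it forces an identity. Let
$q$ be a \emph{fully mixed} policy, meaning that $q(a|s)>0$ for all $s,a$. Call
$s$ \emph{reachable} if $d^q(s)>0$; no policy visits any other state. Let
$\tau,\tau'$ be independent episodes of $q$ and let
$Y=\mathbf 1\{\tau\succ\tau'\}$. For reachable $s$, define
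\[
g(s,a)=\E[Y\mid(s,a)\in\tau]-\E[Y\mid s\in\tau],\qquad
\Adv(s,a)=Q^q(s,a)-v^q(s).
\]

\begin{proposition}\label{prop:linear}
Under Assumption~\ref{as:rand}, either all policies have the same value at
$s_0$, or there is a number $c\ge C_0$ such that $g(s,a)=c\,\Adv(s,a)$ for all
reachable $s$ and all $a$.
\end{proposition}

In particular, Assumption~\ref{as:rand} is a real restriction. Noiseless
comparisons among three actions with rewards $0$, $0.1$ and $1$ satisfy
Assumption~\ref{as:det} with $C_0=1/2$. They violate
Assumption~\ref{as:rand}, since under the uniform policy the middle action has
$g=0$ and $\Adv\ne0$.

\section{Exploration with a Single Policy}

Both algorithms begin by finding a policy $q$ and lower bounds $\mu$ on $d^q$.
To say what $\mu$ should achieve, define for a cost $b(s,a)\in[0,\infty]$ the
capped value
\begin{equation}\label{eq:W}
W_b(s)=\min\Big\{1,\ \max_a\big[b(s,a)+PW_b(s,a)\big]\Big\}.
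\end{equation}
It is nondecreasing in $b$, and it bounds the total effect of local errors of
size $b$ along any policy. The local errors will scale as inverse square roots
of visitation probabilities. For an accuracy $\eta$ we therefore put
\begin{equation}\label{eq:b}
b_\mu(s,a)=\frac{\eta}{\sqrt{HSA}}
\left(\sqrt{\frac1{\mu(s,a)}}+\sqrt{\frac A{\mu(s)}}\right),
\qquad\text{with }1/0=\infty .
\end{equation}

\begin{algorithm}[ht]
\caption{$\Cover(\eta,\delta)$}\label{alg:cover}
\begin{algorithmic}[1]
\State $K\gets\lceil\eta^{-1}H^2SA\log^2\frac{SAH}{\eta\delta}\rceil$,\quad
$\ell\gets\log\frac{4SAK}{\delta}$,\quad $\alpha\gets\frac1{8H}$,\quad
$L\gets\lceil\ell/\alpha^2\rceil$
\State Let $L_1=L$ and $L_{j+1}=\lceil(1+\alpha)L_j\rceil$
\State For every pair, set $n(s,a)\gets0$ and $G(s,a)\gets1$, and start an empty
first block
\For{$k=1,\dots,K$}
\State Call $s$ \emph{open} if $n(s)\ge AL$. Let $\mu_k(s,a)=n(s,a)/(3K)$ if $s$
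is open, and $0$ otherwise\label{line:mu}
\State Let $b_k=b_{\mu_k}$ and $V_k(s)=\min\{1,\max_a[b_k(s,a)+G(s,a)]\}$. Start
an episode
\While{the current state $s$ is nonterminal and open}
\State Play $a\in\arg\max_{a'}[b_k(s,a')+G(s,a')]$, observe $s'$, and increment
$n(s,a)$
\State Append $V_k(s')$ to the current block of $(s,a)$, say its $j$th
\If{this block has $L_j$ entries, with sum $\Sigma$,}
\State $G(s,a)\gets\dfrac{\Sigma+\ell/\alpha}{(1-\alpha)L_j}$, and start the next
block
\EndIf
\EndWhile
\State If $s$ is nonterminal, play an $a$ of least count, increment $n(s,a)$, and
ignore the rest of the episode
\EndFor
\State Define the open states and $\mu=\mu_{K+1}$ from the final counts, as in
Step~\ref{line:mu}
\State \Return $\mu$ and $q$, where $q(a|s)=n(s,a)/n(s)$ if $s$ is open, and
$1/A$ otherwise
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:cover} runs optimistic Q-learning \cite{jinq} on the cost
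\eqref{eq:b}. It uses the geometrically growing blocks of \cite{zhangadv} and
treats rarely seen states as R-max does \cite{rmax}.

\begin{proposition}\label{prop:cover}
There is an absolute constant $C_1\ge1$ with the following property. For
$\eta,\delta\in(0,1/2]$, $\Cover(\eta,\delta)$ uses
$O\big(\eta^{-1}H^2SA\log^2\frac{SAH}{\eta\delta}\big)$ episodes and no
comparisons, and returns a fully mixed $q$. With probability at least
$1-\delta$,
\[
\text{(i)}\ \ d^q(s,a)\ge\mu(s,a)\ \text{ for all }(s,a),\qquad\quad
\text{(ii)}\ \ W_{b_\mu}(s_0)\le C_1\eta .
\]
\end{proposition}

Two features keep the cost linear in $S$. First, the targets $W_{b_k}$ are
predictable and decrease with $k$. Optimism for the final, data-dependent cost
therefore needs no union bound over value functions. Second, an episode is
counted only up to its first state that is not open. All counted flow then
passes through states whose action frequencies are accurate to within a factor
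$1+O(1/H)$. The Markov policy $q$ reproduces this flow without any estimate of
$p$.

\section{Combining Exploration and Comparisons}

We now give the two learning algorithms, followed by the lower bounds and a
discussion. Both algorithms run in polynomial time.

\subsection{Knockout Policy Search (KPS)}

Like PPS and PEPS, Algorithm~\ref{alg:kps} performs policy search by dynamic
programming \cite{psdp} with a dueling problem at each state. It has no target
state. Each episode follows $q$ to the current layer and serves the tournament
at whichever state it reaches.

\begin{algorithm}[ht]
\caption{KPS: Knockout Policy Search}\label{alg:kps}
\begin{algorithmic}[1]
\State $\eta\gets\eps/(eC_1)$,\quad $t\gets\log(8/\delta)$,\quad
$N\gets\lceil52^2HSAt/(C_0\eta)^2\rceil$,\quad
$(q,\mu)\gets\Cover(\eta,\delta/2)$
\For{$h=H,\dots,1$}
\State At each $s\in\cS_h$ with $m(s):=\lfloor N\mu(s)/(1200A)\rfloor\ge1$, start
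$\KO(m(s))$ on $\cA$
\For{$N$ episodes}
\State Follow $q$ until a state $s\in\cS_h$ is reached
\If{the tournament at $s$ is waiting for a duel $(a,a')$}
\State Play $a$ if this duel has no rollout yet, and $a'$ otherwise; then follow
$\hat\pi$
\State If the duel now has both rollouts from $s$, compare them and report the
answer
\EndIf
\EndFor
\State For $s\in\cS_h$, let $\hat\pi(s)$ be the winner at $s$, or any action if
there is none
\EndFor
\State \Return $\hat\pi$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:kps}
Under Assumption~\ref{as:det}, KPS is $(\eps,\delta)$-PAC. It is outcome-only
and uses
\[
O\!\left(\frac{H^2SA\log(1/\delta)}{C_0^2\eps^2}\right)\text{ comparisons}
\quad\text{and}\quad
O\!\left(\frac{H^3SA\log(1/\delta)}{C_0^2\eps^2}+\frac{H^3SA\iota^2}{\eps}\right)
\text{ steps.}
\]
\end{theorem}

\subsection{Advantage Estimation and Planning (AEP)}

A comparison in KPS informs one layer. Under Assumption~\ref{as:rand},
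Proposition~\ref{prop:linear} lets a comparison between two episodes of $q$
inform all layers. Estimating $g$ is enough, because $\Adv$ is a
potential-based reshaping of $r$ \cite{ng} and so has the same optimal policies.
Jia, Rakhlin and Xie \cite{jia} also use the advantage as a reward, and
Lancewicki and Mansour \cite{lm} also condition a trajectory-level label on a
visit to $(s,a)$. Algorithm~\ref{alg:aep} plans with the estimate of $g$ by
pessimistic value iteration \cite{pess}. Since the scale $c$ is unknown, it
tries several scales $B$ and holds a final tournament.

\begin{algorithm}[ht]
\caption{AEP: Advantage Estimation and Planning}\label{alg:aep}
\begin{algorithmic}[1]
\State $\eta\gets C_0\eps/(8C_1)$,\ \ $\ell'\gets\log(24SAH/\delta)$,\ \
$N\gets\lceil36HSA\ell'/\eta^2\rceil$,\ \ $(q,\mu)\gets\Cover(\eta,\delta/3)$
\State Run $N$ pairs $(\tau_i,\tau_i')$ of episodes of $q$ and obtain
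$Y_i=\mathbf 1\{\tau_i\succ\tau_i'\}$
\State Run $N$ further episodes of $q$\label{line:trans}
\State Call $(s,a)$ \emph{usable} if $N\mu(s,a)\ge8\ell'$, and let
$\beta(s,a)=6\sqrt{\ell'/(N\mu(s,a))}$
\For{each usable $(s,a)$, with $k=\lfloor N\mu(s,a)/2\rfloor$,}
\State $\hat g(s,a)\gets$ (mean of the first $k$ labels with $(s,a)\in\tau_i$) $-$
(mean of the first $k$ with $s\in\tau_i$)
\State $\hat P(\cdot|s,a)\gets$ empirical law of the first $k$ successors of
$(s,a)$ in Step~\ref{line:trans}
\State If any of these samples is missing, return an arbitrary policy
\EndFor
\For{$B\in\{1,2,4,\dots,2^{\lceil\log_2H\rceil}\}$, going backward through the
layers,}
\State $\hat Q_B\gets\hat g/B+\hat P\hat V_B-\beta$ clipped to $[-1,1]$ on usable
pairs, and $\hat Q_B\gets-1$ elsewhere
\State $\hat V_B(s)\gets\max_a\hat Q_B(s,a)$, and let $\pi_B(s)$ be a maximizer
\EndFor
\State \Return the winner of $\KO(\lceil30\log(8/\delta)/(C_0\eps)^2\rceil)$
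among the $\pi_B$, dueling from $s_0$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:aep}
Under Assumption~\ref{as:rand}, AEP is $(\eps,\delta)$-PAC. It is single-use,
compares only complete episodes, and uses
\[
O\!\left(\frac{HSA\log(SA/\delta)}{C_0^2\eps^2}\right)\text{ comparisons}
\quad\text{and}\quad
O\!\left(\frac{H^2SA\log(SA/\delta)}{C_0^2\eps^2}
+\frac{H^3SA\iota^2}{C_0\eps}\right)\text{ steps.}
\]
\end{theorem}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $S\ge H\ge2$, $A\ge2$, $\eps\le1/64$ and $\delta\le1/20$. Consider a learner
that is $(\eps,\delta)$-PAC on all instances with
$\phi(\tau,\tau')=C_0(r(\tau)-r(\tau'))$. It may know $p$ and have a simulator.
\begin{itemize}
\item[(a)] It needs $\Omega\big(HSA/(C_0\eps)^2\big)$ comparisons. If it is
single-use, it needs $\Omega\big(H^2SA/(C_0\eps)^2\big)$ steps.
\item[(b)] If it is outcome-only, it needs
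$\Omega\big(\min\{H^2,S\}\,SA/(C_0\eps)^2\big)$ comparisons and
$\Omega\big(H\min\{H^2,S\}\,SA/(C_0\eps)^2\big)$ steps.
\end{itemize}
\end{theorem}

Part (a) adapts the multi-task lower bounds for numerical feedback
\cite{cohen,lm}. Part (b) uses the fact that, in a wide MDP, a learner that
does not inspect the rollouts cannot tell which states an answer is about.

\subsection{Discussion}

\textbf{Comparing with PEPS.} Relative to Corollary~6 of \cite{xu},
Theorem~\ref{thm:kps} divides the leading term of the steps by $S/\eps$ and
removes the $\log S$ from the comparisons. Relative to their Corollary~8, it
divides both leading terms by $S/H\ge1$. In both cases it divides the additive
term by $S^3$ and drops the transitivity conditions. Thus the tradeoff between
those two corollaries is not inherent in the problem.

\textbf{Comparing with lower bounds.} Fix $\delta=1/20$. For $S\ge H^2$, the
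minimax number of comparisons for outcome-only learners under
Assumption~\ref{as:det} is $\Theta(H^2SA/(C_0\eps)^2)$, with no logarithmic gap.
The steps match up to a factor $1+C_0^2\eps\iota^2$. Under
Assumption~\ref{as:rand}, the minimax number of comparisons for all learners is
$\tilde\Theta(HSA/(C_0\eps)^2)$. In particular, the lower bound
$\Omega(SA/\eps^2)$ used as a benchmark in \cite{xu} cannot be attained.

\textbf{Comparing the two classes of learners.} For the linear link and
$S\ge H^2$, Theorems~\ref{thm:aep} and~\ref{thm:lower}(b) show that inspecting
the compared trajectories saves a factor of $H$ in comparisons, up to a
logarithm. No choice of dueling bandit subroutine in PPS or PEPS can recover
this factor.

\section{Conclusion}

Under the margin condition of \cite{xu}, PbRL has sample complexity linear in
$S$ without a simulator, and for $S\ge H^2$ our rates are optimal for
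outcome-only learners. Three questions are not settled here: (i) where between
$HSA/\eps^2$ and $H^2SA/\eps^2$ the comparison complexity of unrestricted
learners lies under Assumption~\ref{as:det} alone; (ii) the optimal
outcome-only rate for $S<H^2$; and (iii) how many steps can be saved by reusing
or splicing trajectories, which our step lower bounds do not cover.

\appendix
\section{Proofs}\label{app:proofs}

Besides Hoeffding's inequality and Lemma~\ref{lem:conc}, we use the Chernoff
bound
\begin{equation}\label{eq:chernoff}
\Pr[\mathrm{Bin}(N,d)<N\mu/2]\le e^{-N\mu/8}\qquad\text{for }d\ge\mu .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:ko}}
\begin{proof}
The number of duels is at most $2km\sum_{j\ge1}j^42^{-j}=300km$.

Let $i_0$ be a best item, and let $i_j$ be the winner of the round-$j$ match
that contains $i_{j-1}$. Then $u_{i_0}-u_{\hat\imath}\le\sum_j\Lambda_j$, where
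$\Lambda_j=(u_{i_{j-1}}-u_{i_j})_+$. Condition on the two contestants of this
match. If $\Lambda_j>x\ge0$, an item that is better by more than $x$ has won at
most half of the duels. By Hoeffding's inequality,
$\Pr[\Lambda_j>x]\le\exp(-2j^4mC_0^2x^2)$. Integrating this tail and using
$\Gamma(y+1)\le y^y$ for $y\ge1$, we obtain
\[
\|\Lambda_j\|_t\le\frac{\Gamma(t/2+1)^{1/t}}{C_0\sqrt{2j^4m}}
\le\frac1{2j^2C_0}\sqrt{\frac tm}.
\]
The claim follows from Minkowski's inequality and $\sum_jj^{-2}<2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:linear}}
\begin{proof}
Telescoping $\Adv=r+Pv^q-v^q$ gives the performance difference identity
\begin{equation}\label{eq:pd}
v^\pi(s)-v^q(s)=\E\Big[\sum_{(s',a')\in\tau}\Adv(s',a')\Big],
\qquad\tau\text{ a rollout of $\pi$ from }s .
\end{equation}
Let $\mathcal U$ be the vector space of functions $u(s,a)$ that are supported on
reachable states and satisfy $\sum_au(s,a)=0$ for each $s$. Since $q$ is fully
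mixed, $q+xu$ is a policy for small $|x|$. We have
$\sum_aq(a|s)\Adv(s,a)=0$, so \eqref{eq:pd} gives
\[
\frac{d}{dx}v^{q+xu}(s_0)\Big|_{x=0}=\sum_{s,a}d^q(s)u(s,a)\Adv(s,a)=:T(u).
\]
The probability of an episode $\tau$ under $q+xu$ has derivative
$\Pr_q(\tau)\sum_{(s,a)\in\tau}u(s,a)/q(a|s)$ at zero. Hence
\[
\frac{d}{dx}\phi_{s_0}(q+xu,q)\Big|_{x=0}
=\sum_{s,a}d^q(s)u(s,a)\,\E[Y\mid(s,a)\in\tau]
=\sum_{s,a}d^q(s)u(s,a)g(s,a)=:F(u).
\]
Antisymmetry gives $\phi_{s_0}(q,q)=0$. Letting $x\downarrow0$ in
Assumption~\ref{as:rand}, we get $F(u)\ge C_0T(u)$ whenever $T(u)>0$.

For reachable $s$, let $u_{s,a}\in\mathcal U$ equal
$\mathbf 1\{\cdot=a\}-q(\cdot|s)$ at $s$ and vanish elsewhere. Then
$T(u_{s,a})=d^q(s)\Adv(s,a)$. Also $F(u_{s,a})=d^q(s)g(s,a)$, because
$\sum_aq(a|s)g(s,a)=0$.

If $T\equiv0$, then $\Adv$ vanishes on reachable states, and by \eqref{eq:pd}
all policies have the same value at $s_0$. Otherwise, choose $u_0$ with
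$T(u_0)=1$ and put $c=F(u_0)\ge C_0$. If $T(u)=0$, then $F(u_0+yu)\ge C_0$ for
every real $y$, so $F(u)=0$. Therefore $F=cT$, and evaluating at $u_{s,a}$
finishes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cover}}
\begin{proof}
When a state becomes open, each of its actions has count exactly $L$. So $q$ is
fully mixed. Counts only increase, so $b_k$ and $W_k:=W_{b_k}$ are nonincreasing
in $k$. Both are determined before episode $k$. Let $G_k$ be the table $G$ before
episode $k$. An episode visits each state at most once, so the choices in episode
$k$ are made with $G_k$. Below, a \emph{visit} means a counted visit, and $n$
denotes the final counts.

\emph{Step 1: concentration.} Let $\bar n(s,a)$ be the sum over $k$ of the
probability, given the earlier episodes, that episode $k$ visits $(s,a)$. Apply
Lemma~\ref{lem:conc} to the indicators of these visits. It gives
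\begin{equation}\label{eq:counts}
|n(s,a)-\bar n(s,a)|\le\alpha\bar n(s,a)+\ell/\alpha .
\end{equation}
Next, fix $(s,a)$ and $j\le K$. Let $I_j$ be the set of episodes that add an
entry to the $j$th block of $(s,a)$, and let $s_k'$ be the successor observed in
such an episode. Whether $k\in I_j$ is known before $s_k'$ is drawn. Apply
Lemma~\ref{lem:conc} to $\mathbf 1\{k\in I_j\}W_k(s_k')$, conditioning on the
history just before the transition out of the layer of $s$ in episode $k$. It
gives
\begin{equation}\label{eq:blocks}
\sum_{k\in I_j}W_k(s_k')+\ell/\alpha\ge(1-\alpha)\sum_{k\in I_j}PW_k(s,a).
\end{equation}
All instances of \eqref{eq:counts} and \eqref{eq:blocks} hold except with
probability $2SA(K+1)e^{-\ell}\le\delta$. We assume from now on that they hold.

\emph{Step 2: proof of (i).} Let $\mathcal O$ be the set of states that are open
at the end, and put $\rho=(1+\alpha)/(1-\alpha)\le e^{1/(3H)}$. For
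$s\in\mathcal O$ we have $\ell/\alpha\le\alpha L\le\alpha n(s,a)$. So
\eqref{eq:counts} gives $\rho^{-1}\le n(s,a)/\bar n(s,a)\le\rho$, and hence
\[
q(a|s)\ge\rho^{-2}\,\bar n(s,a)/\bar n(s)\qquad(s\in\mathcal O).
\]
Counting continues past a state only if it is open at the time, and open states
stay open. Therefore $\bar n(s_0)=K$ and, for $s'\ne s_0$,
\[
\bar n(s')\le\sum_{s\in\mathcal O}\sum_a\bar n(s,a)\,p(s'|s,a).
\]
By induction on $h$, these two displays give
$Kd^q(s)\ge\rho^{-2(h-1)}\bar n(s)$ for all $s\in\cS_h$, and
$Kd^q(s,a)\ge\rho^{-2h}\bar n(s,a)$ for $s\in\cS_h\cap\mathcal O$. Thus
$Kd^q(s,a)\ge\rho^{-3H}n(s,a)\ge n(s,a)/3$ on $\mathcal O$. Outside $\mathcal O$
we have $\mu=0$. This proves (i).

\emph{Step 3: optimism.} We show by induction on $k$ that $G_k\ge PW_k$, which
implies $V_k\ge W_k$. If $(s,a)$ has no completed block before episode $k$, then
$G_k(s,a)=1\ge PW_k(s,a)$. Otherwise, let $j$ be its last completed block. The
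induction hypothesis, \eqref{eq:blocks} and monotonicity give, in this order,
\[
G_k(s,a)\ge\frac{\sum_{i\in I_j}W_i(s_i')+\ell/\alpha}{(1-\alpha)L_j}
\ge\frac1{L_j}\sum_{i\in I_j}PW_i(s,a)\ge PW_k(s,a).
\]

\emph{Step 4: proof of (ii).} Let $Z_h$ be the sum of $V_k(s)$ over all visits
$(k,s,a)$ in layer $h$, with $Z_{H+1}=0$. By Step~3,
\begin{equation}\label{eq:Z1}
KW_{b_\mu}(s_0)\le\sum_{k=1}^KW_k(s_0)\le Z_1 .
\end{equation}
Each pair has at most $2L$ visits that occur before its state opens or in its
first block. Each of these contributes at most $1$. Any other visit contributes
at most $b_k(s,a)+G_k(s,a)$.

Since $L_j\ge1/\alpha$, we have $L_{j+1}\le(1+2\alpha)L_j$. Put
$\gamma=(1+2\alpha)/(1-\alpha)\le1+\frac1{2H}$. Whenever block $j$ is completed,
the update rule gives
\[
\sum_{k\in I_{j+1}}G_k(s,a)\le\gamma\Big(\sum_{k\in I_j}V_k(s_k')+\ell/\alpha\Big).
\]
Every visit to an open state in a layer $h<H$ is followed by a visit in layer
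$h+1$. So, over all pairs and blocks of layer $h$, the terms $V_k(s_k')$ are
distinct terms of $Z_{h+1}$. For $h=H$ they are zero. Since
$L_j\ge(1+\alpha)^{j-1}$, each pair completes at most $J=1+2\alpha^{-1}\log K$
blocks. Let $M_h$ be the sum of $b_k(s,a)$ over the visits to open states in
layer $h$. We have shown that
\[
Z_h\le\gamma\Big(Z_{h+1}+M_h+|\cS_h|A\,(2L+J\ell/\alpha)\Big).
\]
At successive visits to an open state, the counts that enter $b_k$ are distinct
positive integers, both for the state and for each of its actions. There are at
most $HK$ visits in total. By $\sum_{i\le n}i^{-1/2}\le2\sqrt n$ and
Cauchy--Schwarz,
\[
\sum_hM_h\le\eta\sqrt{\frac{3K}{HSA}}
\Big(2\sum_{s,a}\sqrt{n(s,a)}+2\sum_s\sqrt{An(s)}\Big)\le4\sqrt3\,\eta K .
\]
Both $\ell$ and $\log K$ are $O(\log\frac{SAH}{\eta\delta})$. Hence
$SA(2L+J\ell/\alpha)=O(H^2SA\log^2\frac{SAH}{\eta\delta})=O(\eta K)$. As
$\gamma^H<2$, unrolling the recursion gives $Z_1=O(\eta K)$ with an absolute
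constant. Now (ii) follows from \eqref{eq:Z1}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kps}}
\begin{proof}
KPS runs $K+HN$ episodes and makes at most $HN/2$ comparisons, which gives the
stated bounds. It is outcome-only by construction.

Condition on an output $(q,\mu)$ that satisfies (i) and (ii) of
Proposition~\ref{prop:cover}. This excludes probability at most $\delta/2$. Let
$\xi(s)=\max_aQ^{\hat\pi}(s,a)-v^{\hat\pi}(s)\in[0,1]$. We claim that for all $s$
and $a$,
\begin{equation}\label{eq:local}
\|\xi(s)\|_t\le\frac{52}{C_0}\sqrt{\frac{At}{N\mu(s)}}\le b_\mu(s,a).
\end{equation}
The second inequality follows from the choice of $N$. If $m(s)=0$, the middle
expression exceeds $1$, so the first holds too.

Suppose that $m(s)\ge1$, so that $m(s)\ge N\mu(s)/(2400A)$. Condition also on all
data collected for later layers, which fixes $Q^{\hat\pi}(s,\cdot)$. By the
Markov property, a duel $(a,a')$ at $s$ compares fresh independent rollouts of
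two deterministic policies. Their values at $s$ are $Q^{\hat\pi}(s,a)$ and
$Q^{\hat\pi}(s,a')$. So Lemma~\ref{lem:ko} applies with these utilities.

For the analysis, complete the tournament with extra independent duels if it is
unfinished, and let $\Lambda$ be the utility loss of its winner. The tournament
needs at most $600Am(s)\le N\mu(s)/2$ visits to $s$. Let $E$ be the event that
$s$ receives fewer than $N\mu(s)/2$ visits. Then $\xi(s)\le\Lambda+\mathbf 1_E$,
and $\Pr[E]\le e^{-N\mu(s)/8}$ by (i) and \eqref{eq:chernoff}. Using
$e^{-y}\le y^{-1/2}$, we get
\[
\|\xi(s)\|_t\le\frac1{C_0}\sqrt{\frac{2400At}{N\mu(s)}}+\sqrt{\frac{8t}{N\mu(s)}} .
\]
This bound does not depend on the data of the later layers, and
$\sqrt{2400}+\sqrt8<52$. This proves \eqref{eq:local}.

Now let $D=v^*-v^{\hat\pi}\in[0,1]$. With $a=\pi^*(s)$,
\[
D(s)=PD(s,a)+Q^{\hat\pi}(s,a)-v^{\hat\pi}(s)\le PD(s,a)+\xi(s).
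\]
The action $a$ is not random. By Minkowski's inequality and \eqref{eq:local},
the function $f(s)=\|D(s)\|_t$ therefore satisfies
$f(s)\le\min\{1,b_\mu(s,a)+Pf(s,a)\}$. Backward induction gives
$f\le W_{b_\mu}$, so $\|D(s_0)\|_t\le C_1\eta=\eps/e$. By Markov's inequality,
$\Pr[D(s_0)>\eps]\le e^{-t}=\delta/8$. The total failure probability is less
than $\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:aep}}
\begin{proof}
There are at most $H$ scales $B$, so the final tournament uses
$O(H\log(1/\delta)/(C_0\eps)^2)$ duels. The rest of the algorithm uses $K+3N$
episodes and $N$ comparisons. Since $H\le S$, this gives the stated bounds.

Condition on an output $(q,\mu)$ that satisfies (i) and (ii) of
Proposition~\ref{prop:cover}. This excludes probability at most $\delta/3$. If
all policies have the same value at $s_0$, there is nothing to prove. Otherwise,
let $c$ be as in Proposition~\ref{prop:linear}. The state of a usable pair is
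reachable, and so is every successor of a reachable state. We therefore consider
only reachable states.

\emph{Step 1: concentration.} Extend the labeled pairs to an infinite i.i.d.\
sequence. Generate the episodes of Step~\ref{line:trans} of
Algorithm~\ref{alg:aep} from independent infinite lists of successors, one list
for each $(s,a)$, with the $i$th visit reading the $i$th entry. Define $\hat g$,
$\hat P$ and $\hat V_B$ from these infinite sequences. They agree with the
quantities computed by the algorithm unless a sample is missing. By (i) and
\eqref{eq:chernoff}, this has probability at most $2e^{-\ell'}$ for each usable
pair.

Fix a usable pair $(s,a)$. Its sample size $k\ge N\mu(s,a)/4$ is not random. By
Hoeffding's inequality, each of the two means in $\hat g(s,a)$ is within
$\sqrt{2\ell'/(N\mu(s,a))}$ of its expectation, except with probability
$2e^{-\ell'}$. On the next layer, $\hat V_B$ takes values in $[-1,1]$ and depends
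only on the labels and on the lists of layers after that of $s$. It is thus
independent of the list of $(s,a)$. Hence
$|(\hat P-P)\hat V_B(s,a)|\le2\sqrt{2\ell'/(N\mu(s,a))}$, except with probability
$2e^{-\ell'}$.

The total failure probability is at most $SA(6+2H)e^{-\ell'}\le\delta/3$.
Outside this event no sample is missing and, since $B\ge1$ and $4\sqrt2<6$,
\begin{equation}\label{eq:backup}
\big|\hat g/B+\hat P\hat V_B-(g/B+P\hat V_B)\big|\le\beta
\quad\text{on all usable pairs, for all }B .
\end{equation}

\emph{Step 2: the scale.} Let $B$ be the smallest scale with $B\ge\min\{c,H\}$,
and put $\lambda=c/B$. If $B=1$, then $\lambda\ge C_0$. Otherwise $B<2c$ and
$\lambda>1/2$. In both cases $\lambda\ge C_0/2$.

For a deterministic policy $\pi$, let $R^\pi=\lambda(v^\pi-v^q)$. We have
$c|v^\pi-v^q|\le c$. We also have $c|v^\pi-v^q|\le H$, by \eqref{eq:pd} and
$|c\Adv|=|g|\le1$. Hence $|R^\pi|\le1$. Moreover, since $g/B=\lambda\Adv$,
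\begin{equation}\label{eq:R}
R^\pi(s)=g(s,\pi(s))/B+PR^\pi(s,\pi(s)).
\end{equation}

\emph{Step 3: pessimism.} We show by backward induction that
$\hat V_B\le R^{\pi_B}$. This is clear at $s$ if $\hat V_B(s)=-1$. Otherwise
$(s,\pi_B(s))$ is usable and $\hat V_B(s)$ is at most its unclipped value. By
\eqref{eq:backup}, that value is at most $(g/B+P\hat V_B)(s,\pi_B(s))$. By the
induction hypothesis and \eqref{eq:R}, this is at most $R^{\pi_B}(s)$.

\emph{Step 4: the error.} Let $D=R^{\pi^*}-\hat V_B$, so that $0\le D\le2$ by
Step~3. Let $a=\pi^*(s)$. If $(s,a)$ is usable, then by \eqref{eq:backup} and
\eqref{eq:R} its unclipped value is at least
$R^{\pi^*}(s)-PD(s,a)-2\beta(s,a)$. This number is at most $1$, so it is also a
lower bound on $\hat Q_B(s,a)$. Hence
\[
D(s)\le2\beta(s,a)+PD(s,a).
\]
If $(s,a)$ is not usable, the same inequality holds because $\beta(s,a)>2$. The
choice of $N$ gives $\beta\le b_\mu$, so backward induction yields
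$D/2\le W_{b_\mu}$. Therefore
\[
v^*(s_0)-v^{\pi_B}(s_0)=\frac{R^{\pi^*}(s_0)-R^{\pi_B}(s_0)}{\lambda}
\le\frac{D(s_0)}\lambda\le\frac{4C_1\eta}{C_0}=\frac\eps2 .
\]
Finally, Lemma~\ref{lem:ko} applies to the last tournament, with the values at
$s_0$ as utilities. Take $t=\log(8/\delta)$. Since $30>4e^2$, the loss of the
winner has $t$-norm at most $\eps/(2e)$. So it exceeds $\eps/2$ with probability
at most $\delta/8$. The three failure probabilities sum to less than $\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
\emph{The instances.} Let $w=\lfloor(S-1)/(H-1)\rfloor\ge S/(2H)$ and
$h_0=\lfloor H/2\rfloor\ge H/3$. Give each of the layers $2,\dots,H$ a set of $w$
states. Every action leads to a uniformly random one of these in the next layer.
Any leftover states are placed in the last layer and are never reached.

Let $X$ consist of the $h_0w$ reachable states in layers $2,\dots,h_0+1$.
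Independently for each $x\in X$, let $\theta_x$ be a null symbol $0$ with
probability $1/2$, and a uniformly random action otherwise. Put
$\Delta=16\eps/h_0$ and $r(x,a)=\Delta\mathbf 1\{a=\theta_x\}$. All other rewards
are zero. Every trajectory has reward at most $16\eps\le1/4$, so all answer
probabilities lie in $[1/4,3/4]$.

\emph{The information in one comparison.} Call a comparison \emph{long} if its
trajectories have length at least $H/2$. Suppose the learner makes at most $n$
long comparisons. For its $i$th comparison, define a vector $z_i$ indexed by
$X\times\cA$ as follows.

In case (a), $z_i$ is the difference of the indicator vectors of the two
trajectories. Then $\|z_i\|_2^2\le2h_0\le H=:\sigma$.

In case (b), remove the compared rollouts from the transcript, which is allowed
because the learner does not use them. Let $z_i$ be the difference of the
vectors of visitation probabilities of the two policies from the chosen state.
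Every other state is visited with probability at most $1/w$. So each of these two
nonnegative vectors has squared norm at most $1+|X|/w^2\le1+H^2/S$, and
$\|z_i\|_2^2\le2(1+H^2/S)=:\sigma$.

In both cases $z_i=0$ unless the comparison is long. Given $\theta$ and the
transcript so far, the answer is Bernoulli with mean
$1/2+C_0\Delta\sum_{x:\theta_x\ne0}z_i(x,\theta_x)$.

\emph{Change of measure.} For $a\in\cA\cup\{0\}$, let $\mathbb P_{x,a}$ be the
joint law of $(\theta_y)_{y\ne x}$, the transcript and the output, given
$\theta_x=a$. Bernoulli laws with means $y,y'\in[1/4,3/4]$ have divergence at
most $\frac{16}3(y-y')^2$. The transitions do not depend on $\theta$. With
$\kappa=\frac{16}3C_0^2\Delta^2$, the chain rule therefore gives
\[
\sum_{a\in\cA}\mathrm{KL}(\mathbb P_{x,0}\,\|\,\mathbb P_{x,a})
\le\kappa\,\E[T_x\mid\theta_x=0]\le2\kappa\,\E T_x,
\qquad\text{where } T_x=\sum_i\sum_az_i(x,a)^2 .
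\]
If the output policy is randomized, let $\hat\pi(x)$ denote an action drawn from
it. Pinsker's and Jensen's inequalities give
\[
\frac1A\sum_{a\in\cA}\mathbb P_{x,a}[\hat\pi(x)=a]
\le\frac1A+\sqrt{\frac{\kappa\,\E T_x}{A}} .
\]
Suppose that $n\le A|X|/(16\kappa\sigma)$. Since $\sum_xT_x\le\sigma n$, the
average of the right side over $x\in X$ is at most $1/2+1/4$. Each $x\in X$ is
visited with probability $1/w$ under every policy, so
\[
\E\big[v^*(s_0)-v^{\hat\pi}(s_0)\big]
=\frac\Delta w\sum_{x\in X}\Pr[\theta_x\ne0,\ \hat\pi(x)\ne\theta_x]
\ge\frac{\Delta|X|}{8w}=2\eps .
\]
The PAC property bounds the same expectation by $\eps+16\eps\delta<2\eps$, a
contradiction. Hence
\[
n>\frac{A|X|}{16\kappa\sigma}=\frac{3Ah_0^3w}{2^{16}C_0^2\eps^2\sigma}
=\Omega\!\left(\frac{H^2SA}{C_0^2\eps^2\sigma}\right).
\]
The two values of $\sigma$ give the two bounds on comparisons. A single-use
learner spends at least $H/2$ new steps on each long comparison, which gives the
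bounds on steps.
\end{proof}

\section{Auxiliary Lemma}

The following martingale Chernoff bound is standard.

\begin{lemma}\label{lem:conc}
Let $X_1,\dots,X_K\in[0,1]$ be adapted to a filtration $(\mathcal F_k)$, and put
$x_k=\E[X_k\mid\mathcal F_{k-1}]$. For $\alpha\in(0,1]$ and $\ell>0$, with
probability at least $1-2e^{-\ell}$,
\[
\Big|\sum_kX_k-\sum_kx_k\Big|\le\alpha\sum_kx_k+\ell/\alpha .
\]
\end{lemma}
\begin{proof}
For $y=\pm\alpha$, convexity gives
$\E[e^{yX_k}\mid\mathcal F_{k-1}]\le1+(e^y-1)x_k\le e^{(y+y^2)x_k}$. So
$\exp\big(y\sum_kX_k-(y+y^2)\sum_kx_k\big)$ has mean at most $1$. Apply Markov's
inequality for each sign of $y$.
\end{proof}

\end{document}
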